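# The Failure Probability of Manifold Filter-Combine Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manifold filter-combine network (MFCN) is run on $n$ samples from a $d$-dimensional manifold by replacing the manifold Laplacian with the Laplacian of a graph at length scale $\epsilon$. The known guarantee bounds the resulting error by $\mathcal O(\epsilon)$ outside an event of probability $\mathcal O(n^{-9})$. We ask how likely a larger error really is, and what causes it. We prove that, for $\epsilon\ll\delta\ll1$, the error of a spectral filter exceeds $\delta$ with probability $\exp(-(\mathcal I+o(1))\,n\epsilon\,\delta^{2-2/d})$, and we compute $\mathcal I$ in closed form. This holds for $\epsilon$-graphs when $d=2,3$, and in higher dimensions conditionally on a degree bound. The constant is attained by a small, almost disconnected island of vertices whose eigenvalue is tuned to the filter. The same exponent, up to constant factors, holds for deep networks, and holds unconditionally for $k$-NN graphs in every dimension $d\ge2$.

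## 1 Introduction

Manifold neural networks process functions on a manifold with spectral filters $w(\mathcal L)$, where $\mathcal L$ is a Laplacian (Wang et al., 2023). Johnson et al. (2023, 2024) organized these architectures into the class of MFCNs and showed how to run them on a point cloud. For bandlimited signals and $\epsilon\sim(\log n/n)^{1/(d+4)}$, they bound the discretization error by $\mathcal O(\epsilon)$ with probability $1-\mathcal O(n^{-9})$.

That probability is inherited from the convergence of eigenpairs (Calder and García Trillos, 2022). Spectral convergence has since been refined in several directions (Armstrong and Venkatraman, 2023; García Trillos et al., 2025; Li et al., 2025; Divol, 2026). However, it cannot reveal how reliable a filter is. A single isolated vertex, which occurs in the $\epsilon$-graph with probability at least $e^{-Cn\epsilon^d}$, makes the second eigenvalue vanish, although it barely affects a filtered signal.

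In this work, we determine the probability that the filter itself fails. For accuracies $\delta$ ranging from a large multiple of $\epsilon$ to a small constant, its exponent is of order $n\epsilon\delta^{2-2/d}$. This is much larger than $n\epsilon^d$ when $\delta\gg\epsilon$. We also find the leading constant. It depends on the values of $w$ *between* the eigenvalues of $\mathcal L$, so two filters that define the same operator on the manifold can have exponentially different failure probabilities.

The closest probabilistic work that we know concerns edge and component counts of random geometric graphs (Chatterjee and Harel, 2020; Hirsch and Owada, 2026) and Wulff droplets in percolation (Alexander et al., 1990; Cerf, 2006). The idea that isolating a region costs its perimeter comes from the latter. It is also classical that a small, weakly attached chamber creates an extra eigenvalue (see Arrieta et al., 1991). Our main task is to show that no other distortion of the sample is cheaper, for an error that is not monotone in the graph.

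## 2 Background

### 2.1 Spectral Filters and Filter-Combine Networks

Let $\mathcal M\subset\mathbb R^D$ be a smooth, closed, connected manifold of dimension $d\ge2$. Let $\mu$ be a probability measure on $\mathcal M$ with smooth positive density $\rho$. The operator $\mathcal L=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla\,\cdot)$ has eigenpairs $(\lambda_i,\phi_i)$, orthonormal in $L^2(\mu)$, and $w(\mathcal L)f=\sum_iw(\lambda_i)\widehat f(i)\phi_i$.

The linear steps of an MFCN layer compose to a matrix of filters, so a layer has the form
$$f_j^{(\ell+1)}=\sigma\Big(\sum_iw^{(\ell)}_{j,i}(\mathcal L)f_i^{(\ell)}\Big),$$
where $\sigma$ is $1$-Lipschitz.

### 2.2 Graph Laplacians on Point Clouds

Let $x_1,\dots,x_n$ be independent samples from $\mu$, with empirical measure $\mu_n$. The $\epsilon$-graph joins $x_i$ and $x_j$ when $|x_i-x_j|<\epsilon$. Its Laplacian is
$$\mathbf L_n=\frac{d+2}{v_dn\epsilon^{d+2}}(\mathbf D_n-\mathbf A_n),\tag{1}$$
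where $\mathbf D_n,\mathbf A_n$ are the degree and adjacency matrices and $v_d$ is the volume of the unit ball. We assume throughout that
$$\epsilon\to0,\qquad n\epsilon^{d+3}\ge\log n.\tag{2}$$
This includes the choice of Johnson et al. (2024).

We identify functions with their values on the sample and write $\|\cdot\|_n$ for the norm of $L^2(\mu_n)$. Thus $\|f\|_n$ is their $\|P_nf\|_2$. The discrete features $\mathbf x_j^{(\ell)}$ are obtained by replacing $\mathcal L$ with $\mathbf L_n$ and applying $\sigma$ to sample values.

For $d=2,3$, put $\mathbb P^*=\mathbb P$. For $d\ge4$, let $\mathbb P^*$ be $\mathbb P$ conditioned on the event that all degrees are at most $2v_d\|\rho\|_\infty n\epsilon^d$. This event can be checked from the data and has probability tending to one. The conditioning is nevertheless a real restriction, and we claim no unconditional upper bound for $\epsilon$-graphs when $d\ge4$.

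## 3 Methods

### 3.1 The Response of a Filter to an Island

Let $w\in C^1([0,\infty))$ be bounded and let $f$ have finitely many nonzero Fourier coefficients. Write $w[s,\lambda]=\frac{w(s)-w(\lambda)}{s-\lambda}$, with $w[\lambda,\lambda]=w'(\lambda)$. Define
$$\Gamma(x,s)=\sum_i\lambda_i\,w[s,\lambda_i]\,\widehat f(i)\,\phi_i(x),\qquad \Gamma^*(x)=\max_{s\ge0}|\Gamma(x,s)|,$$
$$\mathcal I(w,f)=d\,v_d^{1/d}\,\min_{x\in\mathcal M}\frac{\rho(x)^{1/d}}{\Gamma^*(x)^{2-2/d}}.\tag{3}$$
If neither $w$ nor $f$ is constant, then $0<\mathcal I<\infty$, by linear independence of the $\phi_i$.

The following picture motivates (3). Suppose that a small ball at $x$ is attached so weakly to the rest of the graph that the random walk leaves it at rate $s$. Its indicator is then almost an eigenvector with eigenvalue $s$, and the filter makes the error $-\Gamma(x,s)$ on it. A ball of mass $\delta^2/\Gamma(x,s)^2$ therefore produces total error $\delta$. Almost emptying a shell of width $\epsilon$ around the ball costs $n$ times the mass of the shell. Optimizing over $x$ and $s$ gives (3).

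**Example 1 (Eigenfunctions).** If $\mathcal Lf=\lambda f$, then $\Gamma^*=\lambda|f|\max_s|w[s,\lambda]|$. For a band-pass filter vanishing at $0$ and at $\lambda$, a disconnected island ($s=0$) produces no leading-order error. The optimal island must leak.

**Example 2 (The sphere).** For uniform samples on $S^2$, formula (3) reduces to $\mathcal I=1/\max\Gamma^*$. The experiment of Johnson et al. (2024) uses $w(\lambda)=e^{-\lambda}$ and $f=Y_1^0+Y_2^0$. The maximum is attained at $s=0$ and the north pole $N$, so
$$\mathcal I^{-1}=(1-e^{-1/(4\pi)})\,Y_1^0(N)+(1-e^{-3/(4\pi)})\,Y_2^0(N).$$

### 3.2 Failure Probabilities on Point Clouds

We begin with a single filter.

**Theorem 1.** Let $w\in C^1([0,\infty))$ be bounded and nonconstant. Let $f$ be nonconstant with finitely many nonzero Fourier coefficients. If $\delta=\delta_n\to0$ and $\delta/\epsilon\to\infty$, then
$$\lim_{n\to\infty}\frac{-\log\mathbb P^*\big(\|w(\mathbf L_n)f-w(\mathcal L)f\|_n>\delta\big)}{n\epsilon\,\delta^{2-2/d}}=\mathcal I(w,f).\tag{4}$$
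Moreover, conditionally on this failure, with probability tending to one there is a set of $\mathcal O(n\delta^2)$ vertices outside which the error has norm $o(\delta)$.

Since the sequence $\delta_n$ is arbitrary, the convergence is uniform. For each $\eta>0$ there is a $C$ such that the ratio in (4) is within $\eta$ of $\mathcal I$ whenever $n\ge C$ and $C\epsilon\le\delta\le1/C$. In particular, for large fixed $C$, the error bound $C\epsilon$ fails with probability $\exp(-\Theta(n\epsilon^{3-2/d}))$. On a surface, with $\epsilon\sim(\log n/n)^{1/6}$, this replaces $\mathcal O(n^{-9})$ by $\exp(-\Theta(n^{2/3}\log^{1/3}n))$.

Activations destroy bandlimitedness, so for networks we assume smoothness of the filters instead. The next theorem covers heat filters, polynomials in them, and diffusion wavelets.

**Theorem 2.** Fix an MFCN of depth $\ell$ with Lipschitz inputs. Suppose each filter has the form $w(\lambda)=\chi(1/(1+\lambda))$ with $\chi\in C^\infty([0,1])$. There is a $C$ such that, for $n\ge C$ and $C\epsilon\le\delta\le1/C$,
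$$\mathbb P^*\Big(\max_j\|\mathbf x_j^{(\ell)}-f_j^{(\ell)}\|_n>\delta\Big)\le\exp\big(-C^{-1}n\epsilon\,\delta^{2-2/d}\big).$$
If replacing every filter $w$ by the constant $w(0)$ changes the continuum output, then this probability is also at least $\exp(-Cn\epsilon\,\delta^{2-2/d})$.

Appendix D treats $k$-NN graphs, for which no conditioning is needed in any dimension.

## Appendix A. Auxiliary Results

Throughout the appendices, $\delta\to0$ and $\delta/\epsilon\to\infty$, possibly along a subsequence of $n$. Put $r=\delta^{2/d}$ and $H=\epsilon r^{d-1}$. By (2),
$$\epsilon=o(r),\qquad \epsilon^3=o(H),\qquad H=o(\delta^2),\qquad \epsilon^{-d}\log n=o(nH).\tag{5}$$
Balls $B(x,t)$ are geodesic. Lipschitz norms include the supremum norm. We set $a\equiv1$ and keep this factor visible because it changes in Appendix D.

Write $\nabla_eu=u_i-u_j$ for an edge $e=\{i,j\}$, and set
$$\mathcal E(u,z)=\langle u,\mathbf L_nz\rangle_n=c_n\sum_e\nabla_eu\,\nabla_ez,\qquad c_n=\frac{d+2}{v_dn^2\epsilon^{d+2}}.$$
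Let $\mathcal E(z)=\mathcal E(z,z)$ and $\langle u,z\rangle_*=\langle u,z\rangle_n+\mathcal E(u,z)$. Put $R=(1+\mathcal L)^{-1}$ and $R_n=(1+\mathbf L_n)^{-1}$, so that $\langle R_ny,z\rangle_*=\langle y,z\rangle_n$. The matrix $R_n$ is symmetric and stochastic, so it contracts every $L^p(\mu_n)$.

### A.1 The cost of a point cloud

Fix $c_0=\frac1{20}\min(1,\min a)$ and $C_0=10(1+\max a)$. Let $\mathcal Q$ be the Voronoi partition of a maximal $c_0\epsilon$-separated set, and write $q$ for the center of a cell $Q$. Two cells are *neighbors* if their centers are within $4c_0\epsilon$. Choose a $C/\epsilon$-Lipschitz partition of unity $\beta_Q$, with $\beta_Q$ supported in $B(q,2c_0\epsilon)$ and equal to $1$ on $B(q,c_0\epsilon/4)$.

Let $K_Q=\mu_n(Q)/\mu(Q)$ and $h(t)=t\log t-t+1$. For a partition $\mathcal P$, put $\mathrm{KL}_{\mathcal P}=\sum_{P\in\mathcal P}\mu(P)h(K_P)$. Define
$$\Delta_Q=\epsilon^{-d}\sup_{B,g}\Big|\int_{Q\cap B}g\,d(\mu_n-\mu)\Big|,\qquad \mathcal K=\mathrm{KL}_{\mathcal Q}+\sum_Q\epsilon^d\min(\Delta_Q,1)^2.$$
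Here $B$ ranges over Euclidean balls. The function $g$ ranges over the products $g_1g_2$, where $g_1$ is $1$ or some $\beta_{Q'}$, and $g_2$ is $1$ or a coordinate of $(x-q)/\epsilon$. Only boundedly many such products are nonzero on $Q$.

**Lemma 3.** Fix $A>0$. For deterministic partitions $\mathcal P$ with $\mathcal O(\epsilon^{-d})$ cells,
$$\mathbb P(\mathrm{KL}_{\mathcal P}\ge AH)\le e^{-(A-o(1))nH},\qquad \mathbb P(\mathcal K\ge AH)\le e^{-(cA-o(1))nH},$$
where $c>0$ depends only on $\mathcal M$ and $\rho$.

*Proof.* The method of types gives $\mathbb P(\mathrm{KL}_{\mathcal P}\ge t)\le(n+1)^{|\mathcal P|}e^{-nt}$ (Cover and Thomas, 2006, Section 11.2). With (5), this proves the first bound.

Now condition on the counts $N_Q=n\mu_n(Q)$. Let $S_Q$ be the largest deviation, over the functions $g1_B$, between their average over the points in $Q$ and their conditional mean. The $S_Q$ are conditionally independent. These functions have polynomially many restrictions to a finite set, so the Vapnik–Chervonenkis inequality gives
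$$\mathbb P(N_QS_Q^2>t\mid N_Q)\le n^Ce^{-ct}.\tag{6}$$
Taking exponential moments gives $\mathbb P(\sum_QN_QS_Q^2>nt)\le n^{C\epsilon^{-d}}e^{-cnt/2}$. Separating the cases $K_Q\le2$ and $K_Q>2$ shows that
$$\epsilon^d\min(\Delta_Q,1)^2\le C\big(\mu(Q)h(K_Q)+N_QS_Q^2/n\big).$$
The second bound follows. ∎

Call a sequence of point clouds *admissible* if $\mathcal K\le AH$ for a fixed $A$ and, when $d\ge4$, the degree bound of Section 2.2 holds. The rest of this appendix and Section B.1 are deterministic and concern an admissible sequence. Constants may depend on $A$. By considering worst-case sequences, all estimates are uniform over clouds with a given $A$.

### A.2 Regular cells

Let $\bar\Delta_Q$ be the maximum of $\Delta_{Q'}$ over centers within $C_0\epsilon$ of $q$. Call $Q$ *regular* if $\bar\Delta_Q\le\eta_0$, for a small constant $\eta_0$. Regular cells have $\frac12\le K_Q\le2$. The irregular cells have total $\mu$-mass at most $C\mathcal K$. The same holds for their $\mu_n$-mass, since $t\le C(1+h(t))$. Also,
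$$\sum_{Q\text{ regular}}\epsilon^d(\bar\Delta_Q+\epsilon)^2=\mathcal O(H+\epsilon^2)=o(\delta^2).\tag{7}$$

Call an edge regular if both ends lie in regular cells. Let $\mathcal E'$ and $\mathbf L'$ be the form and Laplacian of the regular edges, and let $\mathcal E''=\mathcal E-\mathcal E'$.

**Lemma 4.**

(a) Let $x_i\in Q$ and $x_j$ lie in regular cells. They are adjacent if $|x_i-x_j|<\epsilon a(q)(1-C(\bar\Delta_Q+\epsilon))$, and nonadjacent if $|x_i-x_j|>\epsilon a(q)(1+C(\bar\Delta_Q+\epsilon))$.

(b) There is a set $\Omega$, covered by balls whose radii are at least $\epsilon$ and sum to $o(r)$, with the following property. Each $1$-Lipschitz $\psi$ agrees outside $\Omega$ with a $2$-Lipschitz $\psi^\flat$ such that $\|\psi^\flat-\psi\|_\infty=\mathcal O(r)$ and $\mathcal E''(\psi^\flat)=o(\delta^2)$, uniformly in $\psi$.

*Proof.* Part (a) is immediate for the $\epsilon$-graph.

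For (b), put $\Lambda=r/\epsilon\to\infty$, and call $Q$ *crowded* if $K_Q>\Lambda$. There are $\mathcal O(\Lambda^{d-2}/\log\Lambda)$ crowded cells, which is $o(\Lambda)$ if $d\le3$. Under the degree bound there are none, because cells are cliques. Surround each crowded center by a "small ball" of radius $3\epsilon$.

Let $\Omega$ consist of the $x$ such that, for some $t>0$, the number $N$ of small balls meeting $B(x,t)$ satisfies $6N\epsilon>t/2$. Then $B(x,15N\epsilon)$ contains at least $N$ crowded centers. Vitali's covering lemma gives the required cover of $\Omega$.

Let $d'$ be the path pseudometric in which travel inside small balls is free. Suppose $x\notin\Omega$ and $\operatorname{dist}(x,y)=t$. The small balls occupy a set of radii of measure at most $t/2$ among the spheres about $x$ of radius less than $t$. Hence $d'(x,y)\ge t/2$. It follows that
$$\psi^\flat(y)=\inf_{x\notin\Omega}\big(\psi(x)+2d'(x,y)\big)$$
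is $2$-Lipschitz, equals $\psi$ outside $\Omega$, and is constant on each small ball. Every point is within $\mathcal O(r)$ of $\Omega^c$, which gives the uniform bound.

Edges touching a crowded cell contribute nothing to the energy of $\psi^\flat$. For $K\le\Lambda$ we have $K^2\le C(1+h(K)\Lambda/\log\Lambda)$. Therefore
$$\mathcal E''(\psi^\flat)\le C\sum_{\substack{Q\text{ irregular}\\K_Q\le\Lambda}}\epsilon^d(1+K_Q)^2\le\frac{CH\Lambda}{\log\Lambda}=\frac{C\delta^2}{\log\Lambda}.\qquad∎$$

Let $z_Q$ be the sample average of $z$ on $Q$. Regular cells are cliques, and regular neighbors are completely joined. Since $c_nN_QN_{Q'}\asymp\epsilon^{d-2}$, Jensen's inequality gives
$$\sum_{Q,Q'\text{ regular neighbors}}\epsilon^{d-2}(z_Q-z_{Q'})^2+\epsilon^{-2}\sum_{Q\text{ regular}}\int_Q(z-z_Q)^2d\mu_n\le C\mathcal E(z).\tag{8}$$

### A.3 Extension across the irregular cells

Let $\nu$ place mass $\epsilon^{d-1}$ at each irregular center, and mass $t^{d-1}$ at the center of each ball of radius $t$ in the cover of $\Omega$. Its total mass is $\mathcal O(r^{d-1})$. For a small constant $\theta$, call $B(y,t)$ *heavy* if $t\ge\epsilon$ and $\nu(B(y,t))\ge\theta t^{d-1}$.

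Let $\omega$ be the union of the cells whose centers lie in a heavy ball. For small $\theta$, cells outside $\omega$ are at distance at least $2C_0\epsilon$ from $\Omega$ and from all irregular cells. By Vitali's lemma, $\omega$ is covered by balls $B_j$ of radii $t_j\ge\epsilon$ with
$$\sum_jt_j^{d-1}=\mathcal O(r^{d-1}).\quad\text{Consequently,}\quad\mu(\omega)+\mu_n(\omega)=\mathcal O(\delta^2).\tag{9}$$

The next lemma is a discrete relative of the extension theorem of Cagnetti et al. (2022). Its truncation step is due to De Giorgi et al. (1989).

**Lemma 5.** For each $z\in\mathbb R^n$ there is a function $\tilde z=\sum_Qm_Q\beta_Q$ such that
$$\sum_Q\epsilon^dG_Q^2\le C\|z\|_*^2,\qquad \|(z-\tilde z)1_{\omega^c}\|_n\le C\epsilon\|z\|_*.$$
Here $G_Q$ is the maximum of $|m_{Q'}|+\epsilon^{-1}|m_{Q'}-m_Q|$ over centers within $C_0\epsilon$ of $q$. In particular, $\|\tilde z\|_{H^1(\mathcal M)}^2+\mathcal E'(\tilde z)\le C\|z\|_*^2$.

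*Proof.* Set $z_Q=0$ on irregular cells. On a regular cell $Q$, let $g$ be the maximum of $|z_Q-z_{Q'}|/\epsilon$ over regular neighbors, and let $g=0$ elsewhere. By (8), $\|g\|_{L^2}^2\le C\mathcal E(z)$.

Let $\varrho(x)$ be the supremum of $(t-\operatorname{dist}(x,y))_+$ over heavy balls $B(y,t)$, or $0$ if there are none. This function is $1$-Lipschitz and $\mathcal O(r)$. No ball about $x$ of radius greater than $\varrho(x)$ is heavy.

Let $I_Q$ be the set of cells whose centers are at distance at most $\varrho(q)$ from $q$. Define $m_Q$ as the interquartile mean of $(z_P)_{P\in I_Q}$, that is, the average of their quantile function over $[\frac14,\frac34]$. Outside $\omega$ we have $m_Q=z_Q$.

Take neighbors $Q,Q'$ and put $t=\varrho(q)+\epsilon$. The sets $I_Q$ and $I_{Q'}$ have their centers in $B(q,t)$ and have cardinality $\asymp(t/\epsilon)^d$. They differ in $\mathcal O((t/\epsilon)^{d-1})$ cells. Put $p=\lceil\frac14\min(|I_Q|,|I_{Q'}|)\rceil$. Let $z^-$ and $z^+$ be the $p$-th smallest and $p$-th largest values $z_P$ among centers in $B(q,t)$.

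Truncating all values to $[z^-,z^+]$ changes neither interquartile mean. The $L^1$ distance between two quantile functions equals that between the distribution functions. Hence
$$|m_Q-m_{Q'}|\le C(\epsilon/t)(z^+-z^-).$$

Interpolate the truncated values using the $\beta_P$. The interpolant takes each of the values $z^\pm$ on a set of volume at least $ct^d$ in $B(q,2t)$. Its gradient is at most $Cg$, except on irregular cells and their neighbors, where it is at most $C(z^+-z^-)/\epsilon$. Since $B(q,3t)$ is not heavy, the $L^1$ Poincaré inequality gives
$$t^{d-1}(z^+-z^-)\le C\int_{B(q,2t)}g+C\theta t^{d-1}(z^+-z^-).$$
Choose $\theta$ small enough to absorb the last term. Then $|m_Q-m_{Q'}|\le C\epsilon\inf_QMg$, where $M$ is the Hardy–Littlewood maximal operator.

The $L^2$ maximal inequality, and chaining through neighbors, bound the difference terms in $G_Q$ and hence $\|\nabla\tilde z\|_{L^2}$. Outside $\omega$ we have $m_Q=z_Q$, and $\mu(\omega^c)\ge\frac12$. Poincaré's inequality therefore gives
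$$\sum_Q\epsilon^dm_Q^2\le C\|\tilde z\|_{L^2}^2\le C\|z\|_*^2.$$
The bound on $z-\tilde z$ follows from (8) and from $|\tilde z-m_Q|\le\epsilon G_Q$ on $Q$. ∎

For a Lipschitz function $g$ and a cell $Q$ outside $\omega$, replacing $g$ by $g(q)$ gives
$$\Big|\int_Qg\tilde z\,d(\mu_n-\mu)\Big|\le C\|g\|_{\rm Lip}\,\epsilon^d(\bar\Delta_Q+\epsilon)G_Q.\tag{10}$$

### A.4 Consistency

**Lemma 6.** Suppose $\|\varphi\|_{C^2}+\|\mathcal L\varphi\|_{\rm Lip}\le1$, and put $T_\varphi(z)=\langle\mathcal L\varphi,z\rangle_n-\mathcal E(\varphi^\flat,z)$. Then $|T_\varphi(z)|\le C\delta\|z\|_*$ for all $z$. For each fixed Lipschitz $\psi$, we also have $T_\varphi(\psi^\flat)=o(\delta)$.

*Proof.* Normalize $\|z\|_*=1$ and let $z^\circ=(z-\tilde z)1_{\omega^c}$. Then $T_\varphi(z)=T_1+T_2+T_3+T_4$, where
$$\begin{aligned}
T_1&=-\mathcal E''(\varphi^\flat,z),&T_2&=\langle\mathcal L\varphi-\mathbf L'\varphi,z^\circ\rangle_n,\\
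T_3&=\langle\mathcal L\varphi,z1_\omega\rangle_n-\mathcal E'(\varphi^\flat,z-\tilde z-z^\circ),\quad&T_4&=\langle\mathcal L\varphi,\tilde z1_{\omega^c}\rangle_n-\mathcal E'(\varphi^\flat,\tilde z).
\end{aligned}$$

Lemma 4(b) gives $T_1=o(\delta)$.

The vector $z-\tilde z-z^\circ$ is supported on $\omega$. It has bounded $\mathcal E'$-energy, since $\mathcal E'(z^\circ)\le C\epsilon^{-2}\|z^\circ\|_n^2$. The energy of $\varphi^\flat$ on the regular edges touching $\omega$ is $\mathcal O(\delta^2)$. Thus $T_3=\mathcal O(\delta)$ by Cauchy–Schwarz.

For $T_2$ and $T_4$, consider a cell $Q$ outside $\omega$ and a sum over edges $(x,y)$ with $x\in Q$. We make three replacements:

1. Replace $\varphi(y)-\varphi(x)$ by $\nabla\varphi(q)\cdot(y-x)$. The error is $\mathcal O(\epsilon^2)$.
2. Replace adjacency by $|x-y|<\epsilon a(q)$. By Lemma 4(a), this affects a set of $y$ of $\mu_n$-mass $\mathcal O(\epsilon^d(\bar\Delta_Q+\epsilon))$.
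3. Replace $\mu_n$ by $\mu$, one variable at a time. On each cell, the integrand is now a linear combination of the test functions defining $\Delta$.

Since $\int_{|y-x|<t}(y-x)\,d\mu(y)=\mathcal O(t^{d+2})$, these replacements give $|\mathbf L'\varphi|\le C(1+\bar\Delta_Q/\epsilon)$ on $Q$. So $T_2=o(\delta)$ by (7) and Lemma 5.

Next define
$$\mathcal E_\epsilon=\frac{d+2}{2v_d\epsilon^{d+2}}\sum_Q\int_Q\int_{|y-x|<\epsilon a(q)}(\varphi(y)-\varphi(x))(\tilde z(y)-\tilde z(x))\,d\mu(y)\,d\mu(x).$$
Expand $\tilde z-m_Q=\sum_{Q'}(m_{Q'}-m_Q)\beta_{Q'}$ and make the same replacements. The contributions of a cell $Q$ outside $\omega$ to $\mathcal E'(\varphi^\flat,\tilde z)$ and to $\mathcal E_\epsilon$ then differ by at most $C\epsilon^d(\bar\Delta_Q+\epsilon)G_Q$. A cell in $\omega$ contributes at most $C\epsilon^dG_Q$ to each.

We evaluate $\mathcal E_\epsilon$ as in Burago et al. (2014). Write $y=\exp_x\xi$ and express $\tilde z(y)-\tilde z(x)$ as an integral along the geodesic. At each time, change variables by the geodesic flow, which preserves Liouville measure. At the new base point $p$:

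- the difference of $\varphi$ is $\nabla\varphi(p)\cdot\xi+\mathcal O(\epsilon^2)$;
- the density is $\rho(p)^2+\mathcal O(\epsilon)$;
- the domain lies between the balls $|\xi|<\epsilon a(p)(1\pm C\epsilon)$.

Since $\int_{|\xi|<t}\xi\xi^{\top}d\xi=\frac{v_dt^{d+2}}{d+2}I$, we obtain
$$\mathcal E_\epsilon=\frac12\int\rho^2a^{d+2}\,\nabla\varphi\cdot\nabla\tilde z+\mathcal O(\epsilon)=\int\tilde z\,\mathcal L\varphi\,d\mu+\mathcal O(\epsilon).$$
Together with (7), (9) and (10), this gives
$$|T_4|\le o(\delta)+C\sum_{Q\subset\omega}\epsilon^dG_Q=\mathcal O(\delta).$$

For $z=\psi^\flat$, repeat the argument with $m_Q=\psi^\flat(q)$. Now $\|z\|_*$ and all $G_Q$ are bounded, and $|z-\tilde z|\le C\epsilon$ everywhere. So $T_3$ and the last sum are $\mathcal O(\delta^2)$, while the other terms remain $o(\delta)$. ∎

Define
$$e_\varphi=R_n(\varphi^\flat+\mathcal L\varphi)-\varphi^\flat.$$
This vector is uniformly bounded and satisfies $\langle e_\varphi,z\rangle_*=T_\varphi(z)$. Hence $\|e_\varphi\|_*\le C\delta$. Also $\|\varphi^\flat-\varphi\|_n=\mathcal O(r\delta)$.

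For Lipschitz $g$, Schauder estimates give $\|Rg\|_{C^2}\le C\|g\|_{\rm Lip}$, and $\mathcal LRg=g-Rg$. Taking $\varphi=Rg$ therefore yields
$$\|R_ng-Rg\|_n\le C\delta\|g\|_{\rm Lip}\quad\text{for all Lipschitz }g.\tag{11}$$

## Appendix B. The Proof of Theorem 1

### B.1 The leading term of the error

Call a ball in (9) *large* if $t_j\ge r^{d/(d-1)}$. The radii of the large balls sum to $\mathcal O(r^{1/(d-1)})=o(1)$. The other balls have total volume $o(r^d)$. Let $U$ be the union of the cells of $\omega$ that meet a large ball. Then
$$\mu_n(U)=\mathcal O(\delta^2),\qquad\mu_n(\omega\setminus U)=o(\delta^2).$$
Write $y\approx z$ if $\|y-z\|_n=o(\delta)$. Let $\mathcal V$ be the space of uniformly bounded sequences of vectors $z$ with $z\approx z1_U$.

**Lemma 7.**

(a) Suppose $z$ is uniformly bounded, $\|z\|_*=\mathcal O(\delta)$, and $\langle z,g\rangle_n=o(\delta)$ for each smooth $g$. Then $z\in\mathcal V$. In particular, $R_n\mathcal V\subset\mathcal V$, and $e_\varphi\in\mathcal V$ for smooth $\varphi$.

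(b) If $y\in\mathcal V$, $\psi$ is Lipschitz, and $g$ is continuous on $[0,\infty)$ and vanishes at infinity, then $g(\mathbf L_n)(\psi y)\approx\psi\,g(\mathbf L_n)y$.

(c) For smooth $\varphi$, we have $e_\varphi\approx R_n(1_U\mathcal L\varphi)$.

*Proof.* (a) By Lemma 5, $\tilde z/\delta$ is bounded in $H^1$. By (9) and (10),
$$\int\tilde zg\,d\mu=\langle z,g\rangle_n+\mathcal O(\delta^2).$$
So $\tilde z/\delta$ tends to zero weakly, and hence strongly in $L^2$ by Rellich's theorem. Thus $\sum_Q\epsilon^dm_Q^2=o(\delta^2)$, and (8) gives $z1_{\omega^c}\approx0$. Boundedness gives $z1_{\omega\setminus U}\approx0$.

For $y\in\mathcal V$, the hypotheses hold for $R_ny$, because $\|R_ny\|_*\le\|y\|_n$ and $\|R_ny\|_{L^1}\le\|y\|_{L^1}=o(\delta)$. For $e_\varphi$, put $\psi=Rg$. Lemma 6 gives
$$\langle e_\varphi,g\rangle_n=T_\varphi(\psi^\flat)+T_\psi(e_\varphi)+\langle e_\varphi,\psi-\psi^\flat\rangle_n=o(\delta).$$

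(b) Enlarge each large ball by $C_0\epsilon$, and let $N\subset\mathbb R$ be the union of their images under $\psi^\flat$. It is a union of intervals of total length $o(1)$. Put
$$\psi^\sharp(x)=\int_0^{\psi^\flat(x)}1_{N^c}(t)\,dt.$$
Then $\|\psi^\sharp-\psi\|_\infty=o(1)$. The increments of $\psi^\sharp$ are no larger than those of $\psi^\flat$, and they vanish on regular edges touching $U$. Hence, for $z\in\mathcal V$,
$$c_n\sum_{e=\{i,j\}}(\nabla_e\psi^\sharp)^2(z_i^2+z_j^2)\le C\|z1_{U^c}\|_n^2+C\mathcal E''(\psi^\flat)=o(\delta^2).\tag{12}$$

Let $z=R_ny$ and $u=\psi^\sharp z-R_n(\psi^\sharp y)$. Both belong to $\mathcal V$. Writing bars for averages over the two ends of an edge,
$$\|u\|_*^2=\mathcal E(\psi^\sharp z,u)-\mathcal E(z,\psi^\sharp u)=c_n\sum_e\nabla_e\psi^\sharp\,(\bar z\,\nabla_eu-\bar u\,\nabla_ez).$$
By (12), this is at most $o(\delta)(\|u\|_*+\|z\|_*)$, so $u\approx0$. This proves (b) for $R_n$. Iteration extends it to polynomials in $R_n$, and uniform approximation extends it to $g$.

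(c) The difference of the two sides lies in $\mathcal V$. It therefore suffices to show that its inner product with every sequence $0\le y\le1_U$ is $o(\delta^2)$. With $z=R_ny$, this inner product is
$$T_\varphi(z)-\langle1_U\mathcal L\varphi,z\rangle_n.$$

Fix $t>0$ and split $z=\min(z,t)+z'$, where $z'=(z-t)_+$. We have
$$\|\min(z,t)\|_*^2\le\langle z,\min(z,t)\rangle_*=\langle y,\min(z,t)\rangle_n\le Ct\delta^2.$$
So $T_\varphi(\min(z,t))=\mathcal O(\sqrt t\,\delta^2)$.

Where $z>t$ we have $\mathbf L_nz'\le\mathbf L_nz\le y$, and elsewhere $\mathbf L_nz'\le0$. Since $\mathbf L_nz'$ has mean zero, $\|\mathbf L_nz'\|_{L^1}\le2\|y\|_{L^1}=\mathcal O(\delta^2)$. It follows that $\mathcal E(\varphi^\flat-\varphi^\sharp,z')=o(\delta^2)$.

Every edge on which $z'$ varies has an end with $z>t$. So (12) and Cauchy–Schwarz give $\mathcal E(\varphi^\sharp,z')=o(\delta^2)$ as well.

Finally, use $|z-z'|\le t$ on $U$ and $z'\le z^2/t$ outside $U$ to get
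$$\langle\mathcal L\varphi,z'\rangle_n=\langle1_U\mathcal L\varphi,z\rangle_n+\mathcal O(t\delta^2)+o(\delta^2).$$
Let $n\to\infty$ and then $t\to0$. ∎

Let $\Xi=w(\mathbf L_n)f-w(\mathcal L)f$ and $w_i(s)=w[s,\lambda_i]$. Each $(1+s)w_i(s)$ is bounded and continuous, and
$$(w(\mathbf L_n)-w(\lambda_i))\phi_i=-(1+\mathbf L_n)\,w_i(\mathbf L_n)\big[(1+\lambda_i)R_n\phi_i-\phi_i\big].$$
The bracket is $\approx e_{\phi_i}$. Parts (c) and (b) of Lemma 7 now give the main formula:
$$\Xi\approx-\sum_i\lambda_i\widehat f(i)\,\phi_i\,w_i(\mathbf L_n)1_U.\tag{13}$$
Approximating the $w_i(\mathbf L_n)$ by polynomials in $R_n$ also shows that $\Xi1_{U^c}\approx0$.

Put $\zeta=R_n1_U$ and $V_t=U\cap\{\zeta>t\}$, for fixed $t\in(0,1)$. Then
$$\|R_n1_{U\setminus V_t}\|_n^2\le\langle1_{U\setminus V_t},R_n1_{U\setminus V_t}\rangle_n\le\langle1_{U\setminus V_t},\zeta\rangle_n\le Ct\delta^2.$$
So we may replace $U$ by $V_t$ in (13), at a cost $\mathcal O(\sqrt t\,\delta)$.

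Take a finite smooth partition $\sum_j\psi_j^2=1$, with $\psi_j$ supported in $B(p_j,\gamma)$. Multiply (13) by $\psi_j$, replace $\phi_i$ by $\phi_i(p_j)$, and apply Lemma 7(b). This gives
$$\|\Xi\|_n\le\Big(\sum_j\|\Gamma(p_j,\mathbf L_n)(\psi_j1_{V_t})\|_n^2\Big)^{1/2}+C(\gamma+\sqrt t)\delta+o(\delta).$$
The operator $\Gamma(p_j,\mathbf L_n)$ has norm at most $\Gamma^*(p_j)$, and $\Gamma^*$ is continuous. Letting $\gamma\to0$ yields
$$\|\Xi\|_n\le\|\Gamma^*1_{V_t}\|_n+C\sqrt t\,\delta+o(\delta).\tag{14}$$

### B.2 The upper bound on the probability

Fix $J<\mathcal I$. For $\eta>0$, put $W=(\Gamma^*)^2+\eta$ and $\mathcal I_\eta=dv_d^{1/d}\min\rho^{1/d}W^{-(1-1/d)}$. Choose $\eta$ so small that
$$J':=h(\eta)\,\frac{1-3\eta}{1+\eta}\,\mathcal I_\eta>J.$$

We use a weighted form of the isoperimetric inequality of Bérard and Meyer (1982). For sets $E$ of finite perimeter with $\mu(E)\to0$,
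$$\int_{\partial^* E}\rho\ge(\mathcal I_\eta-o(1))\Big(\int_EW\,d\mu\Big)^{1-1/d}.\tag{15}$$
To verify it, take a partition of unity $\chi_j$ in charts where the metric is almost Euclidean and $\rho,W$ are almost constant. Apply the sharp inequality $\int|\nabla u|\ge dv_d^{1/d}\|u\|_{d/(d-1)}$ to each $\chi_j1_E$, and sum using Minkowski's inequality. The derivatives of the $\chi_j$ contribute $\mathcal O(\mu(E))$, which is of lower order.

Let $\mathcal P$ be the Voronoi partition of a maximal $\eta\epsilon/2$-separated set. We claim that no admissible sequence satisfies both $\|\Xi\|_n>\delta$ and $\mathrm{KL}_{\mathcal P}<JH$. Suppose that one does.

Call $P\in\mathcal P$ *occupied* if $K_P\ge\eta$. Call two occupied cells *linked* if their distance is less than $(1-3\eta)\epsilon$. Linked cells are completely joined. So (8) holds for occupied cells and linked pairs, with a constant depending on $\eta$.

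Let $E_\tau$ be the union of the occupied cells with $\zeta_P>\tau$. Both $\|\zeta\|_{L^1}$ and $\mathcal E(\zeta)$ are $\mathcal O(\delta^2)$. Thus $\mu(E_{t/4})=\mathcal O(\delta^2)$ for fixed $t$, and Cauchy–Schwarz gives
$$\int_{t/4}^{t/2}\#\{\text{linked }(P,P'):\zeta_P>\tau\ge\zeta_{P'}\}\,d\tau\le\sum_{\substack{P\subset E_{t/4}\\P'\text{ linked to }P}}|\zeta_P-\zeta_{P'}|=\mathcal O(\delta^2\epsilon^{1-d}).$$
For some $\tau\in[t/4,t/2]$, the occupied cells therefore cover only measure $\mathcal O(\epsilon\delta^2)=o(H)$ of the collar
$$\{x:0<\operatorname{dist}(x,E_\tau)<(1-3\eta)\epsilon\}.$$
Each unoccupied cell contributes at least $h(\eta)\mu(P)$ to $\mathrm{KL}_{\mathcal P}$. Apply the coarea formula to the collar, and (15) to the parallel sets of $E_\tau$. We obtain
$$\mathrm{KL}_{\mathcal P}\ge h(\eta)(1-3\eta)\,\epsilon\,\mathcal I_\eta\Big(\int_{E_\tau}W\,d\mu\Big)^{1-1/d}-o(H).\tag{16}$$

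A vertex of $V_t\setminus E_\tau$ either lies in an unoccupied cell or has $|\zeta-\zeta_P|\ge t/2$. These vertices have mass $\mathcal O(H+\epsilon^2\delta^2)=o(\delta^2)$. The cells with $K_P>1+\eta$ have $\mu_n$-mass $\mathcal O(H)$. Hence (14) implies
$$(1+\eta)\int_{E_\tau}W\,d\mu\ge\|\Gamma^*1_{V_t}\|_n^2-o(\delta^2)\ge(1-C\sqrt t-o(1))\delta^2,$$
with $C$ independent of $t$. By (16), $\mathrm{KL}_{\mathcal P}\ge(1-C\sqrt t-o(1))J'H$. For small $t$ this is a contradiction, which proves the claim.

Choose $A$ with $cA>J$ in Lemma 3. For large $n$, and under the degree bound if $d\ge4$, failure forces $\mathcal K>AH$ or $\mathrm{KL}_{\mathcal P}\ge JH$. Thus
$$\mathbb P^*(\|\Xi\|_n>\delta)\le e^{-(J-o(1))nH}.$$

### B.3 The lower bound on the probability

Let $(x_0,s)$ attain the optimum in (3). Fix $\eta>0$ and put $b=1+\eta$. Define $r_0\asymp r$ by
$$\rho(x_0)\,v_d\,r_0^d\,\Gamma(x_0,s)^2=(1+\eta)\delta^2.$$
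Let $B=B(x_0,r_0)$ and $Z=B(x_0,r_0+b\epsilon)\setminus B$. Then
$$\mu(Z)=\big(b(1+\eta)^{1-1/d}\,\mathcal I+o(1)\big)H.\tag{17}$$

Draw $x_1',\dots,x_n'$ independently from $\mu(\,\cdot\mid Z^c)$, and consider the clouds
$$X^j=(x_1',\dots,x_j',x_{j+1},\dots,x_n),\qquad0\le j\le n.$$
The law of each $X^j$ has density at most $(1-\mu(Z))^{-n}$ with respect to $\mu^{\otimes n}$. We show that, with probability tending to one, some $X^j$ has $\|\Xi\|_n>\delta$ and obeys the degree bound. A union bound over $j$ then gives
$$\mathbb P^*(\|\Xi\|_n>\delta)\ge\frac{(1-\mu(Z))^n}{2(n+1)}.\tag{18}$$

*Step 1: admissibility.* Apply Bernstein's inequality and (6) to the two blocks of each $X^j$. With probability tending to one, all the integrals defining the $\Delta_Q$, for all $j$, are within $C\sqrt{\epsilon^d\log n/n}\le C\epsilon^{d+3/2}$ of their expectations. We work on this event.

The expected empirical measure has $\mu$-density $1+\mathcal O(H)$ outside $Z$ and at most $1$ on $Z$. So the degree bound holds, all $K_Q$ are bounded, and $\Delta_Q=\mathcal O(\epsilon^{3/2}+H)$ for cells missing $Z$. By (5), the clouds $X^j$ are admissible with a common $A$. Their irregular cells lie within $C\epsilon$ of $Z$, so $U\subset B(x_0,Cr)$. Also $\mu_n(B)\sim\mu(B)$.

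*Step 2: tuning the island.* Let $\alpha_j=\langle1_B,R_n1_B\rangle_n/\mu(B)$, computed for $X^j$. Lemma 7(a) applies to $R_n1_B$, since its $L^1$ norm is $\mathcal O(\delta^2)$. The cloud $X^0$ has no irregular cells, so $U=\emptyset$ and $\alpha_0\to0$. In $X^n$ no edge leaves $B$, so $\alpha_n\to1$.

Next, observe that
$$\langle1_B,R_n1_B\rangle_n=\max_{0\le z\le1}\big(2\langle1_B,z\rangle_n-\|z\|_*^2\big).$$
Moving one point changes $\mathcal O(n\epsilon^d)$ edges. It therefore changes this maximum by $\mathcal O(1/(n\epsilon^2))=o(\delta^2)$. So $|\alpha_{j+1}-\alpha_j|=o(1)$ uniformly, and we can select $j$ with $\alpha_j\to\alpha:=1/(1+s)$.

*Step 3: the error of the selected cloud.* Let $z$ be $R_n1_B$ or $R_n1_U$. We claim that $z\approx m1_B$ for a bounded sequence of scalars $m$.

Fix a small $\gamma>0$. Consider the ball $B(x_0,(1-\gamma)r_0)$ and the annulus $B(x_0,r_0/\gamma)\setminus B(x_0,(1+\gamma)r_0)$, which is connected since $d\ge2$. For large $n$, all cells near either set are regular. Apply (8) and Poincaré's inequality to $\sum_Qz_Q\beta_Q$. This shows that on each of the two sets, $z$ is within $\mathcal O_\gamma(r\delta)=o(\delta)$ of a constant.

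The constant on the annulus is $\mathcal O(\gamma^d)$, because $\|z\|_{L^1}=\mathcal O(\delta^2)$. The region between the two sets has mass $\mathcal O(\gamma\delta^2)$. Beyond the annulus, $z$ is negligible because $z\in\mathcal V$. Letting $\gamma\to0$ proves the claim.

The choice of $j$ now gives $R_n1_B\approx\alpha1_B$. Since $\alpha>0$, it follows that $1_B\in\mathcal V$. By symmetry,
$$\langle R_n1_U,1_B\rangle_n=\langle1_U,R_n1_B\rangle_n=(\alpha+o(1))\mu(B),$$
so $R_n1_U\approx\alpha1_B$ too. Approximating by polynomials in $R_n$ without constant term gives $w_i(\mathbf L_n)1_U\approx w_i(s)1_B$. By (13),
$$\Xi\approx-\Gamma(x_0,s)1_B,\qquad\|\Xi\|_n^2=(1+\eta+o(1))\delta^2.$$

This proves (18). Combine it with (5), (17) and Section B.2, and let $\eta\to0$ and $J\to\mathcal I$. This gives (4).

Finally, choose $A$ with $cA>\mathcal I$. By Lemma 3 and (4), conditionally on failure, the cloud is admissible with probability tending to one. The last assertion of Theorem 1 follows from $\Xi1_{U^c}\approx0$. ∎

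## Appendix C. The Proof of Theorem 2

It suffices to prove the bounds, with fixed constants, along every sequence with $\delta\to0$ and $\delta/\epsilon\to\infty$. Indeed, if the theorem failed for every $C$, we could extract such a sequence of counterexamples.

*Upper bound.* By elliptic regularity, $R$ is bounded on Lipschitz functions, and $R^m:L^2\to C^1$ is bounded for some $m$. Taylor's formula writes $e^{i\tau R}$ as a polynomial in $\tau R$ of degree less than $m$, plus $R^m$ times an operator of $L^2$ norm at most $|\tau|^m$. Hence
$$\|e^{i\tau R}g\|_{\rm Lip}\le C(1+|\tau|)^m\|g\|_{\rm Lip}.$$

On the sample, Duhamel's formula reads
$$e^{i\tau R_n}g-e^{i\tau R}g=i\int_0^\tau e^{i(\tau-u)R_n}(R_n-R)e^{iuR}g\,du.$$
Extend $\chi$ to a function in $C_c^\infty(\mathbb R)$ and integrate against its Fourier transform. We find that $w(\mathcal L)=\chi(R)$ preserves Lipschitz functions. On admissible clouds, (11) also gives
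$$\|w(\mathbf L_n)\mathbf x-w(\mathcal L)g\|_n\le\|w\|_\infty\|\mathbf x-g\|_n+C\delta\|g\|_{\rm Lip}.$$

Since $\sigma$ is $1$-Lipschitz, all continuum features are Lipschitz. Induction over the layers bounds the output error by $C_1\delta$. By Lemma 3 with $A=1$, this holds outside an event of $\mathbb P^*$-probability at most $e^{-cnH/2}$. Replacing $\delta$ by $\delta/C_1$ proves the upper bound.

*Lower bound.* Let $\bar f_j$ be the outputs obtained by replacing each $w$ with $w(0)$. Choose $j$ and $x_0$ with $\gamma:=|\bar f_j(x_0)-f_j^{(\ell)}(x_0)|>0$. Let $B$ be the ball about $x_0$ of mass $4\delta^2/\gamma^2$, and define $Z$ as in Section B.3.

With probability at least $e^{-CnH}$, the shell $Z$ is empty, the degree bound holds, and $\mu_n(B)\sim\mu(B)$. No edge then leaves $B$. Every $w(\mathbf L_n)$ commutes with restriction to $B$, and $w(\mathbf L_n)1_B=w(0)1_B$. The inputs vary by $\mathcal O(r)$ on $B$, so induction gives
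$$\|(\mathbf x_j^{(\ell)}-\bar f_j(x_0))1_B\|_n=\mathcal O(r\delta).$$
The output error is therefore at least $(2-o(1))\delta$. ∎

## Appendix D. Extension to $k$-NN Graphs

Now join two points when either is among the $k$ nearest neighbors of the other, breaking ties by index. Put $\epsilon=(k/(nv_d))^{1/d}$, define $\mathbf L_n$ by (1), and assume (2). The limiting operator is $\mathcal L=-\frac1{2\rho}\operatorname{div}(\rho^{1-2/d}\nabla\,\cdot)$, which corresponds to $a=\rho^{-1/d}$ above. Define $\mathcal I$ by (3), using its eigenpairs.

**Theorem 8.** For $k$-NN graphs and every $d\ge2$, Theorem 2 holds with $\mathbb P^*=\mathbb P$. Under the hypotheses of Theorem 1, again with $\mathbb P^*=\mathbb P$, the ratio in (4) eventually lies in $[c\,\mathcal I,\,C\,\mathcal I]$, where $c,C>0$ depend only on $\mathcal M$ and $\rho$.

We do not determine the exact constant for these graphs.

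*Proof.* Admissibility now means only $\mathcal K\le AH$. Appendix A and Section B.1 use the graph only through Lemma 4, so we first verify that lemma. Let $\epsilon_i$ be the distance from $x_i$ to its $k$-th nearest neighbor.

*Part (a).* Suppose $Q$ is regular and $|x_i-q|\le4\epsilon\max a$. For $t\le2\epsilon\max a$, the Euclidean ball of radius $t$ about $x_i$ has $\mu_n$-mass
$$v_d\rho(q)t^d+\mathcal O(\epsilon^d(\bar\Delta_Q+\epsilon)).$$
Since $1/k=\mathcal O(\epsilon)$, we get $\epsilon_i=\epsilon a(q)(1+\mathcal O(\bar\Delta_Q+\epsilon))$ when $\eta_0$ is small. In particular, all vertices in regular cells have $\epsilon_i\le2\epsilon\max a$. This proves (a).

*Part (b).* Take $\Omega=\emptyset$ and $\psi^\flat=\psi$. Assign each edge to an end that selects it. The owner of an irregular edge lies either in an irregular cell, or in a regular cell within $C\epsilon$ of one. So there are $\mathcal O(nH)$ owners, and
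$$\mathcal E''(\psi)\le\frac C{n\epsilon^2}\sum_{\text{owners }i}\epsilon_i^2.$$
Owners with $\epsilon_i\le C_2\epsilon$ contribute $\mathcal O(H)$.

Let $O_i$ be the open Euclidean ball of radius $\epsilon_i$ about $x_i$. It contains at most $k$ sample points, so the regular cells inside it have $\mu$-mass at most $2k/n$. If $\epsilon_i>C_2\epsilon$ and $C_2$ is large, the irregular cells inside $O_i$ therefore have $\mu$-mass at least $c\epsilon_i^d$.

Each point $y$ belongs to at most $Ck$ of the $O_i$ (Stone, 1977). To see this, cover $\mathbb R^D$ by boundedly many cones at $y$ of angular diameter at most $\pi/3$. In each cone, consider the centers $x_i$ with $y\in O_i$. The ball of the one farthest from $y$ contains all of them, so there are at most $k$.

It follows that $\sum_{\epsilon_i>C_2\epsilon}\epsilon_i^d\le CkH$. For these vertices, $\epsilon_i^2\le\epsilon^{2-d}\epsilon_i^d$. Hence $\mathcal E''(\psi)=\mathcal O(H)=o(\delta^2)$, which proves (b).

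*Upper bounds.* In Section B.2, use the partition $\mathcal Q$. Replace occupied cells by regular cells, linked pairs by regular neighbors, and the collar width by $c_0\epsilon$. Up to measure $o(H)$, the collar consists of irregular cells, whose total measure is at most $C\mathcal K$. Also $K_Q\le2$ on regular cells.

Choose $\eta$ with $\mathcal I_\eta\ge\mathcal I/2$. The same calculation then shows that an admissible cloud with $\|\Xi\|_n>\delta$ has $\mathcal K\ge c\,\mathcal IH$ for large $n$, with $c$ independent of $w$, $f$ and $A$. Lemma 3 gives the bound for filters. The upper bound in Appendix C is unchanged.

*Lower bounds.* In Section B.3, take $b$ to be a large constant depending on $\mathcal M$ and $\rho$. Each point outside $Z$ lies in a closed ball of radius $b\epsilon/4$ whose interior misses $Z$. On the event of Step 1, this ball contains more than $k$ points of every $X^j$. So no edge of $X^n$ crosses $Z$, and all radii $\epsilon_i$ in all the $X^j$ are $\mathcal O(\epsilon)$.

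Moving one point changes its own $k$ selections and at most one selection of each of $\mathcal O(n\epsilon^d)$ other points. Steps 2 and 3 therefore apply unchanged, and (17) and (18) give the lower bound for filters. The same shell gives the lower bound in Appendix C. ∎
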